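\documentclass[a4paper,leqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{propos}{Proposition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\oV}{\overline V}
\newcommand{\uV}{\underline V}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\title[A spurious limit of the shallow lake scheme]{A Sharp Stability Threshold and a Spurious Limit for the Shallow Lake Difference Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far monotonicity can be relaxed in the difference scheme of Kossioris, Loulakis and Souganidis for the shallow lake problem. Let the mesh size $h$ and the noise $\sigma$ vanish with $\sigma^2/h\to\theta<\infty$, and let the boundary value be asymptotically exact. All solutions with vanishing residual converge to the welfare function if and only if $\theta\ge\theta_*$, where $\theta_*$ is given by the optimal load and is at most half of the monotonicity threshold. For $\theta<\theta_*$, suitable residuals of arbitrarily high order force convergence to a different function, which solves an explicit Hamilton--Jacobi equation. For a generic smooth recycling rate, the exact solutions have this limit along a sequence of meshes. For the standard rate, $\sigma=0$ and each loss rate $b<1/2$, we find parameters for which every exact solution stays away from the welfare function, on all fine meshes that satisfy a mild Diophantine condition.\\
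\\
{\em AMS 2020 Mathematics Subject Classification}: 49L25, 65L20, 93E20, 39A28\\
\\
{\em Keywords}: Shallow lake, Viscosity solution, Nonmonotone scheme, Period doubling
\end{abstract}

\maketitle

\section{Introduction}

This work concerns the range of validity of a numerical method for the welfare function of a shallow lake. In the model, which goes back to \cite{CLB} and \cite{MXZ}, the amount of phosphorus obeys
\[
dx(t)=\big(u(t)-bx(t)+r(x(t))\big)\,dt+\sigma x(t)\,dW(t),\qquad x(0)=x\ge0 .
\]
Here $u>0$ is the load chosen by a planner, $b$ is the loss rate and $r$ is the recycling rate. The standard choice of $r$ is $r_0(x)=x^2/(1+x^2)$. Given $c,\rho>0$, the welfare function is
\[
V_\sigma(x)=\sup_u\ \mathbb E\int_0^\infty e^{-\rho t}\big(\ln u(t)-cx^2(t)\big)\,dt .
\]

For $r=r_0$ and $c=1$, Kossioris, Loulakis and Souganidis \cite{KLS} characterized $V_\sigma$ as a constrained viscosity solution of the Bellman equation, and showed that it tends to the deterministic welfare function $V$ as $\sigma\to0$. Building on \cite{KZ}, they proposed a finite difference scheme with mesh size $h$. They based its convergence on the theory of Barles and Souganidis \cite{BS}, the scheme being monotone when
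\begin{equation}\label{KLScond}
b\ge 1/2\qquad\text{or}\qquad h\le\sigma^2/2 .
\end{equation}
Koutsimpela and Loulakis \cite{KL1}, \cite{KL2} extended the theory to general $r$ and $c$. They implemented the scheme in \cite{KL1}, again under a monotonicity condition. These results leave out irreversible lakes, $b<1/2$, when the noise is absent or small compared with $\sqrt h$.

Loss of monotonicity does not by itself prevent convergence; see \cite{Wa} and \cite{BC} for sufficient conditions for other schemes. For the present scheme we know of no earlier necessary condition or example of nonconvergence.

We study the limit $h\to0$, $\sigma^2/h\to\theta<\infty$, with an asymptotically exact boundary value. Call the convergence {\em stable} if it holds for all solutions whose residual tends to zero. This is the type of convergence that monotonicity provides. We find the exact threshold for stable convergence, and the largest function that the scheme can produce below it. For $r=r_0$ and stable convergence in this regime, the outcome for \eqref{KLScond} is as follows. The condition $h\le\sigma^2/2$ can be relaxed to $h\le\sigma^2$, and no larger constant works for all $b$ and $\rho$. No smaller bound than $b\ge1/2$ works for all $c$.

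The failure comes from the logarithm in the Hamiltonian. When $\sigma=0$, consecutive slopes of a discrete solution are related by an exponential map with slowly varying coefficients. As in Euler's infinite power tower \cite{Kn}, the fixed point of this map can lose its stability to a cycle of period two. Averaging over the cycle changes the Hamiltonian. Oscillations of period two are familiar from dispersive schemes for conservation laws \cite{GL}, \cite{LL}. We describe the fast variable by invariant measures, an idea taken from singular perturbation theory \cite{AV}.

Exact solutions are more delicate. In analytic systems, an orbit can follow an unstable fixed point far beyond the bifurcation; see \cite{Ne} and, for maps, \cite{Ba}, \cite{Fr}, \cite{FS}. We show that the threshold is nevertheless sharp for exact solutions when $r$ is generic. For the analytic rate $r_0$ we do not determine the threshold for exact solutions. We do prove that they fail to converge for $\sigma=0$, every $b<1/2$, and suitable $c$, $\rho$ and meshes.

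\section{The general setting and the main results}

Fix $0<b<1/2$, $c,\rho>0$ and $l>1/b$. Let $\cR$ be the set of smooth $r$ that equal $r_0$ outside $(b,1/b)$ and satisfy $r'>0$ on $[b,1/b]$. It is a Baire space in the topology of $C^\infty([b,1/b])$, and its elements satisfy the assumptions of \cite{KL1}, \cite{KL2}. For $r\in\cR$ set
\[
a(x)=r(x)-bx,\qquad g(x)=cx^2+1,\qquad F(x,p)=a(x)p+\ln p,
\]
with $F=-\infty$ for $p\le0$. For $\theta\ge0$ let
\[
I_\theta=\{x>0:\ a(x)>\theta x^2/2\}.
\]
The closure of $I_0$ lies in $(b,1/b)$, and $a<0$ on $[1/b,\infty)$.

By \cite[Theorem 1]{KL2}, the deterministic welfare function $V$ is continuous on $[0,\infty)$ and is a viscosity solution in $(0,\infty)$ of
\begin{equation}\label{HJ}
\rho V+g+F(x,-V')=0 .
\end{equation}
As usual, subsolutions correspond to the inequality $\le$. With $A=c/(\rho+2b)$ we also have
\begin{equation}\label{Vfacts}
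V+Ax^2\ \text{ is nonincreasing},\qquad \rho V(x)\ge\ln|a(x)|-cx^2\ \text{ if } a(x)<0 .
\end{equation}
The first fact is \cite[Proposition 2(ii)]{KL1}. The second follows by using the constant load $|a(x)|$.

For $x\in I_0$, the map $F(x,\cdot)$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. Let $P(x,v)$ be the root of $\rho v+g(x)+F(x,\cdot)$. In $I_0$, equation \eqref{HJ} reads $-V'=P(x,V)$, so $V$ is $C^1$ there. The optimal load is $u_*=-1/V'$.

Let $h=l/N$ and $x_i=ih$. The scheme, with residuals $e_i$, is
\begin{multline}\label{S}
\rho V_i-a(x_i)\frac{V_i-V_{i-1}}h+\ln\Big(-\frac{V_{i+1}-V_i}h\Big)+g(x_i)\\
-\frac{\sigma^2x_i^2}2\,\frac{V_{i+1}-2V_i+V_{i-1}}{h^2}=e_i,\qquad 0\le i<N,
\end{multline}
where $V_N$ is prescribed and the terms containing $V_{-1}$ have coefficient zero. This is the form given in \cite[(3.1)]{KL1}, which restores a factor $x_i^2$ missing from the display in \cite{KLS}.

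A solution is a strictly decreasing vector $(V_i)_{0\le i\le N}$ satisfying \eqref{S}. It is {\em exact} if all $e_i$ vanish. We write $V^h$ for its piecewise linear interpolant. A {\em $\theta$-sequence} is a sequence of solutions with
\[
N\to\infty,\qquad \sigma^2/h\to\theta\in[0,\infty),\qquad \max_i|e_i|\to0,\qquad V_N\to V(l).
\]

Define $\Psi(y)=0$ for $y\le1$ and $\Psi(s\coth s)=\ln\cosh s$ for $s>0$. Put
\[
m(x)=a(x)-\theta x^2,\qquad F_\theta(x,p)=F(x,p)-\Psi\big(m(x)p\big).
\]
The {\em effective equation} is
\begin{equation}\label{EHJ}
\rho U+g+F_\theta(x,-U')=0 .
\end{equation}

Our first result gives the two extreme limits of the scheme and decides when they coincide.

\begin{thm}\label{main}
Let $r\in\cR$ and $\theta\ge0$. Equation \eqref{EHJ} in $(0,l)$ has a unique viscosity solution $U_\theta\in C([0,l])$ with $U_\theta(l)=V(l)$. Moreover:

(i) Every $\theta$-sequence satisfies $V-o(1)\le V^h\le U_\theta+o(1)$ uniformly on $[0,l]$.

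(ii) If, for some fixed integer $K\ge1$, a $\theta$-sequence has $(-1)^ie_i\ge h^K$ at all nodes in $I_0$, then $V^h\to U_\theta$ uniformly.

(iii) $U_\theta=V$ if and only if $\theta\ge\theta_*$, where, with $\sup\emptyset=0$,
\[
\theta_*=\sup_{x\in I_0}\frac{\big(a(x)-u_*(x)\big)^+}{x^2}.
\]

Consequently, all $\theta$-sequences converge to $V$ if and only if $\theta\ge\theta_*$.
\end{thm}

The scheme is monotone when $h\,a(x_i)\le\sigma^2x_i^2/2$ at all nodes. The corresponding threshold for $\sigma^2/h$ is $2\theta_1$, where $\theta_1=\sup_{x>0}a(x)/x^2$. The next theorem compares the two thresholds, and shows that the error can be of the same order in $c$ as the running cost.

\begin{thm}\label{explicit}
Let $r=r_0$. Then $\theta_*\le\theta_1<1$, and the following hold.

(i) If $c=1$, then $\theta_*>0$ whenever $10b+\rho<16/5$, and $\theta_*\to1$ as $b,\rho\to0$.

(ii) If $b,\rho$ are fixed and $c\to\infty$, then $\theta_*\to\theta_1>0$ and, for $x\in I_0$,
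\[
U_0(x)-V(x)\ge\frac{2x\,a(x)}{\rho(\rho+2b)}\,c-O(\ln c).
\]
\end{thm}

The last two theorems concern exact solutions.

\begin{thm}\label{generic}
Fix $\theta\ge0$ and take $\sigma^2=\theta h$ and $V_N=V(l)$. For every $r$ in a dense $G_\delta$ subset of $\cR$, there is a sequence of $N\to\infty$ along which all exact solutions converge uniformly to $U_\theta$.
\end{thm}

For $r=r_0$ we have $I_0=(x_-,x_+)$, with $x_\pm=(1\pm\sqrt{1-4b^2})/2b$ and $x_-<1<x_+$.

\begin{thm}\label{exact}
Let $r=r_0$ and $\sigma=0$. Either fix $b\in(0,1/2)$ and take $c$ large enough, or fix $c=1$ and take $b$ small enough. For every sufficiently small $\rho$ there is then $\kappa_0>0$ with the following property. If
\begin{equation}\label{mesh}
h<\kappa_0\qquad\text{and}\qquad \operatorname{dist}(x_-,h\mathbb Z)\ge h^3,
\end{equation}
then every exact solution of \eqref{S}, with any boundary value $V_N$, satisfies
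\[
\max_{x_i\le1}|V_i-V(x_i)|\ge\kappa_0 .
\]
\end{thm}

By the Borel--Cantelli lemma, for almost every $l$ condition \eqref{mesh} holds for all large $N$. By Liouville's inequality it also holds for all large $N$ if $l$ is rational and $1/b\ge3$ is an integer. Since $V_N$ is arbitrary, the theorem covers the asymptotic boundary condition of \cite{KLS}.

Theorems \ref{main}--\ref{generic} are proved in Section 4 and Theorem \ref{exact} in Section 5. The next proposition, proved in Section 3, supplies the existence and the bounds that would ordinarily come from monotonicity. Set
\[
p_i=\frac{V_i-V_{i+1}}h,\qquad \nu_i=\frac{\sigma^2x_i^2}{2h},\qquad \alpha_i=a(x_i)-\nu_i .
\]

\begin{propos}\label{bounds}
Suppose that $\sigma^2/h$, $|V_N|$, $\max|e_i|$ and $\|r\|_{C^1([0,l])}$ are at most $M$. Then \eqref{S} has a solution. There is $C=C(M,b,c,\rho,l)$ such that every solution satisfies:

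(i) $|V_i|\le C$ and $p_i\ge1/C$ for all $i$;

(ii) $p_{i-1},p_i\le C$ if $\alpha_i>0$;

(iii) $p_i\le C$ if $x_i\le1/C$.
\end{propos}

\section{The proof of Proposition \ref{bounds} and the dynamics of the slopes}

In terms of the slopes, \eqref{S} becomes
\begin{equation}\label{rec}
\ln p_i+\nu_ip_i+\alpha_ip_{i-1}+\rho V_i+g(x_i)=e_i,\qquad V_{i+1}=V_i-hp_i .
\end{equation}
We have $\alpha_0=0$ and $|\alpha_i-\alpha_{i-1}|\le Lh$, with $L=L(M,b,l)$.

\begin{proof}[Proof of Proposition \ref{bounds}]
Each $V_0\in\mathbb R$ determines an orbit of \eqref{rec}, which depends continuously on $V_0$ and has $V_N<V_0$. If $p_j\le1$ for all $j<i$, then
\[
\ln p_i\le M+Ll-\rho(V_0-l).
\]
By induction, $V_0\ge l+(M+Ll)/\rho$ therefore implies that all $p_i\le1$, and hence that $V_N\ge V_0-l$. Existence follows from the intermediate value theorem. The same implication bounds $V_0$ from above for every solution. Thus $|V_i|\le C$ and $hp_i\le C$, and
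\begin{equation}\label{up}
\ln p_i\le C_0+\alpha_i^-p_{i-1}.
\end{equation}

If $\alpha_i>0$, then \eqref{up} bounds $p_i$. It also bounds $p_{i-1}$, because $\alpha_{i-1}^-\le Lh$ and $hp_{i-2}\le C$. This is (ii). Since $\alpha_i^-\le Lx_i$, induction in \eqref{up} gives $p_i\le e^{C_0+1}$ as long as $Lx_ie^{C_0+1}\le1$. This is (iii). Finally, (ii) gives
\[
\ln p_i+\nu_ip_i\ge-C-\alpha_i^+p_{i-1}\ge-C',
\]
which bounds $p_i$ from below.
\end{proof}

\noindent{\bf The frozen map.} Let $\nu(x)=\theta x^2/2$, so that $m=a-2\nu$. For $x\in I_\theta$ and $v\in\mathbb R$, define $T=T_{x,v}:[0,\infty)\to(0,\infty)$ by
\[
\ln Tq+\nu\,Tq+(a-\nu)q+\rho v+g=0 .
\]
Then
\begin{equation}\label{Tprime}
T'(q)=-\frac{a-\nu}{\nu+1/Tq}<0 .
\end{equation}
The unique fixed point is $P=P(x,v)$, and $|T'(P)|>1$ if and only if $mP>1$.

\begin{lemma}\label{frozen}
(i) $\Psi$ is Lipschitz and $y-\Psi(y)\le1$ for all $y$.

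(ii) For $x\in I_0$, the map $F_\theta(x,\cdot)$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. The root $\bar P(x,v)$ of $\rho v+g+F_\theta(x,\cdot)$ is continuous, equals $P$ if $mP\le1$, and exceeds $P$ otherwise.

(iii) For $x\in I_\theta$, every $T$-invariant probability measure has mean in $[P,\bar P]$. If it has no atom at $P$, its mean is $\bar P$.
\end{lemma}

\begin{proof}
At $y=s\coth s$ we have $\Psi'=\tanh s/(\coth s-s/\sinh^2s)$. This tends to $3/2$ as $s\to0$ and to $1$ as $s\to\infty$. It is at least $1$, because $s\ge\tanh s$. This gives (i).

If $mp\le1$, then $F_\theta=F$. If $mp=s\coth s$, then
\[
F_\theta(x,p)=2\nu p-\ln m+\Big(s\coth s+\ln\frac s{\sinh s}\Big).
\]
The bracket has derivative $1/s-s/\sinh^2s>0$ and tends to infinity. Since $\Psi>0$ on $(1,\infty)$, (ii) follows.

For (iii), write a cycle of period two as $q_\pm=\bar q(1\pm\tanh s)$, with $s>0$. The difference and the average of the equations defining $Tq_\mp=q_\pm$ give
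\[
m\bar q=s\coth s,\qquad a\bar q+\ln\bar q-\ln\cosh s+\rho v+g=0 .
\]
Hence $\bar q=\bar P$, and there is at most one such cycle. The map $T^2$ is increasing with values in $[T^2(0),T(0)]$, so each of its orbits converges to one of its fixed points. An invariant probability measure is therefore a convex combination of $\delta_P$ and, if the cycle exists, $(\delta_{q_-}+\delta_{q_+})/2$.
\end{proof}

\noindent{\bf Averaging.} The next lemma is local and makes no use of the boundary value.

\begin{lemma}\label{avg}
Consider solutions with $h\to0$, $\sigma^2/h\to\theta$ and $\max|e_i|\to0$. Suppose that, locally uniformly on an open interval $B\subset I_\theta$, we have $V^h\to U$ and $\ln p_i=O(1)$.

(i) $P(x,U)\le-U'\le\bar P(x,U)$ a.e. in $B$. On any subinterval where $|p_i-P(x_i,U(x_i))|$ is bounded away from zero along a subsequence, $-U'=\bar P(x,U)$.

(ii) If $-U'=P(x,U)$ and $mP(x,U)>1$ in $B$, then $p_i+U'(x_i)\to0$ locally uniformly in $B$.
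\end{lemma}

\begin{proof}
Write $T_x=T_{x,U(x)}$. By \eqref{rec}, $p_{i+1}=T_{x_i}p_i+o(1)$ locally uniformly. Along a subsequence, the measures $h\sum_{x_i\in B}\delta_{(x_i,p_i)}$ converge vaguely to $dx\,\varpi_x(dq)$, where the $\varpi_x$ are probability measures and $-U'(x)=\int q\,d\varpi_x$ a.e. For $\varphi$ continuous and compactly supported in $x$,
\[
\iint\big(\varphi(x,T_xq)-\varphi(x,q)\big)\,d\varpi_x\,dx=\lim h\sum_i\big(\varphi(x_{i+1},p_{i+1})-\varphi(x_i,p_i)\big)=0 .
\]
Thus $\varpi_x$ is $T_x$-invariant for a.e. $x$, and Lemma \ref{frozen}(iii) gives (i).

For (ii), set $z_i=p_i-P(x_i,U(x_i))$. Each $T_x$ is decreasing with a repelling fixed point. Hence, on a compact subinterval, there is $\eta>0$ such that
\[
|z_{i+1}|\ge(1+\eta)\min\{|z_i|,\eta\}-o(1).
\]
For fixed $\eta'\in(0,\eta]$ and small $h$, the inequality $|z_i|\ge\eta'$ passes from one node to all later nodes of the subinterval. If (ii) failed, (i) would therefore give $-U'=\bar P>P$ on some interval, contrary to the hypothesis.
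\end{proof}

\section{Viscosity solutions and the effective equation}

We begin with a comparison principle. It requires no boundary condition at a zero of $a$.

\begin{lemma}\label{comp}
Let $G$ be $F$ or $F_\theta$, and let $\xi\in[0,l)$ satisfy $a(\xi)=0$. Let $u$ and $v$ be bounded on $[\xi,l]$, and be respectively an upper semicontinuous subsolution and a lower semicontinuous supersolution of $\rho U+g+G(x,-U')=0$ in $(\xi,l)$. Assume one of the following:

(a) $u(l)\le v(l)$;

(b) $G=F$, $v=V$, and $u$ satisfies the subsolution inequality also at $l$.

Then $u\le v$ in $(\xi,l]$.
\end{lemma}

\begin{proof}
By Lemma \ref{frozen}, for $p,q>0$,
\[
|G(x,p)-G(y,p)|\le C|x-y|p,\qquad G(x,p+q)\ge G(x,p)-|a(x)|q .
\]
Let $u_\eta=u+\eta\ln((x-\xi)/l)\le u$, and suppose that $M_\eta=\max_{(\xi,l]}(u_\eta-v)>0$. Maximize
\[
u_\eta(x)-v(y)-(x-y)^2/\eps
\]
over $x\in(\xi,l]$ and $y\in[\xi,l]$, allowing $y\in[\xi,l+1]$ in case (b). By \cite[Lemma 3.1]{CIL}, along a sequence $\eps\to0$ the maximizers $(x,y)$ satisfy $(x-y)^2/\eps\to0$, and both tend to a maximum point of $u_\eta-v$. In case (a) this point is not $l$. In both cases, therefore, the viscosity inequalities hold at $x$ and $y$.

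The supersolution inequality forces $p=2(y-x)/\eps>0$. Since $|a(x)|\le C(x-\xi)$, subtraction gives
\begin{align*}
\rho M_\eta\le\rho\big(u(x)-v(y)\big)&\le g(y)-g(x)+G(y,p)-G\Big(x,p+\frac\eta{x-\xi}\Big)\\
&\le o(1)+C\eta .
\end{align*}
Let $\eps\to0$ and then $\eta\to0$.
\end{proof}

Now consider a $\theta$-sequence. By Proposition \ref{bounds}, after passing to a subsequence, $V^h$ converges locally uniformly in $I_\theta$ to some $U$, and Lemma \ref{avg} applies on each component of $I_\theta$. Let $\oV$ and $\uV$ be the upper and lower half-relaxed limits \cite{BP} of this subsequence on $[0,l]$. Both are Lipschitz near $0$. Since $V^h$ is decreasing, $\uV(l)=V(l)$.

\begin{lemma}\label{limits}
In $(0,l)$, the function $\uV$ is a supersolution of \eqref{HJ} and $\oV$ is a subsolution of \eqref{EHJ}. If $\oV(l)>V(l)$, the subsolution inequality holds also at $l$.
\end{lemma}

\begin{proof}
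Let $\phi$ be a test function at $\hat x$, with a strict extremum, and put $p=-\phi'(\hat x)$. If $\hat x\in I_\theta$, Lemma \ref{avg}(i) and continuity give $P(\hat x,U(\hat x))\le p\le\bar P(\hat x,U(\hat x))$. Both inequalities follow.

Let $\hat x\notin I_\theta$. Then $\alpha=a(\hat x)-\nu(\hat x)\le0$ and $F_\theta(\hat x,\cdot)=F(\hat x,\cdot)$. For any nodes $x_i\to\hat x$ we have $\alpha_i\to\alpha$, and Proposition \ref{bounds}(ii) gives
\begin{equation}\label{harmless}
\alpha_i^+p_{i-1}\to0 .
\end{equation}

Suppose that $\oV-\phi$ has a maximum at $\hat x$. We may assume $p>0$. There are discrete local maximum points $x_i\to\hat x$ of $V_i-\phi(x_i)$ with $V_i\to\oV(\hat x)$. We have $i<N$, also when $\hat x=l$ and $\oV(l)>V(l)$. At these points $p_i\ge p+o(1)$ and $p_{i-1}\le p+o(1)$. Hence \eqref{rec} and \eqref{harmless} yield
\[
\ln p+\nu(\hat x)p+\alpha p+\rho\oV(\hat x)+g(\hat x)\le0 .
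\]
At a minimum of $\uV-\phi$ the inequalities are reversed, and $p>0$ because $p_i\ge1/C$.
\end{proof}

The next lemma shows that an alternating residual of any fixed order drives the slopes onto the cycle.

\begin{lemma}\label{resonant}
Under the hypothesis of Theorem \ref{main}(ii), $\uV$ is a supersolution of \eqref{EHJ} in $(0,l)$.
\end{lemma}

\begin{proof}
Outside $I_\theta$ the claim is contained in Lemma \ref{limits}. It suffices to show that $-U'=\bar P(x,U)$ a.e. in $I_\theta$. By Lemmata \ref{frozen} and \ref{avg}, only the open set
\[
O=\{x\in I_\theta:\ m(x)P(x,U(x))>1\}
\]
needs attention. All estimates below are locally uniform in $I_\theta$. In this proof $T$ is formed with $\sigma^2/h$ in place of $\theta$.

We first construct an almost invariant graph. For $Q=P+hQ_1+\dots+h^KQ_K$, a function of $(x,v)$, put
\[
\Phi(x,v,q)=T_{x+h,\,v-hq}(q)-Q(x+h,v-hq).
\]
The coefficient of $h^k$, $1\le k\le K$, in the expansion of $\Phi(x,v,Q(x,v))$ is $(T'(P)-1)Q_k$ plus a smooth expression in $P,Q_1,\dots,Q_{k-1}$ and their derivatives. Since $T'(P)<0$, we can choose the $Q_k$ successively so that $\Phi(x,v,Q(x,v))=O(h^{K+1})$. Their derivatives are bounded uniformly for $\sigma^2/h$ near $\theta$.

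Let $w_i=(-1)^i(p_i-Q(x_i,V_i))$. Let $\mu_i$ be the average of $-\partial_q\Phi(x_i,V_i,\cdot)$ between $Q(x_i,V_i)$ and $p_i$. Since $\partial_q\Phi=T'+O(h)$, we have $\mu_i>0$. By \eqref{rec} and the mean value theorem,
\[
p_{i+1}-Q(x_{i+1},V_{i+1})=\Phi(x_i,V_i,p_i)+k_ie_{i+1},\qquad k_i\ge1/C .
\]
For small $h$ it follows that
\begin{equation}\label{wrec}
w_{i+1}\ge\mu_iw_i+h^K/C-Ch^{K+1}\ge\mu_iw_i+h^{K+1}.
\end{equation}

At the left endpoint of a component of $I_\theta$ we have $a=\nu$, and \eqref{Tprime} gives $|T'|\le(a-\nu)e^{-\rho v-g}$. Hence $\mu_i\le1/2$, for small $h$, on any compact subinterval close enough to that endpoint. There \eqref{wrec} makes $w_i$ positive within $O(\ln(1/h))$ steps. After that, $w_i\ge h^{K+1}$. This bound thus holds on every compact subset of $I_\theta$ for small $h$.

On a compact interval in $O$ there is $\eta>0$ such that $-\partial_q\Phi\ge1+\eta$ when $|q-Q|\le\eta$. Therefore $w_{i+1}\ge(1+\eta)\min\{w_i,\eta\}$, and $w_i\ge\eta$ after a further $O(\ln(1/h))$ steps. Lemma \ref{avg}(i) gives $-U'=\bar P(x,U)$ in $O$.
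\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It is enough to argue along subsequences as above. Lemma \ref{comp}(a), with $\xi=0$, gives $V\le\uV$. Here and below, inequalities extend to $x=0$ by continuity.

Next let $\xi$ be the largest zero of $a$, so that $F_\theta=F$ on $(\xi,l]$. We apply Lemma \ref{comp}, in case (a) if $\oV(l)\le V(l)$ and in case (b) otherwise. This gives $\oV\le V$ on $(\xi,l]$. In particular,
\begin{equation}\label{right}
\oV=\uV=V\quad\text{on }[1/b,l].
\end{equation}

For every $K\ge1$, Proposition \ref{bounds} provides a $\theta$-sequence with $e_i=(-1)^ih^K$. For any sequence as in (ii), Lemmata \ref{comp}--\ref{resonant} and \eqref{right} give $\oV\le\uV$ on $[0,l]$. The common value is a continuous solution $U_\theta$ of \eqref{EHJ}, and it is unique by Lemma \ref{comp}. This proves existence, uniqueness and (ii). For an arbitrary $\theta$-sequence the same lemma gives $\oV\le U_\theta$, which completes (i).

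By uniqueness, $U_\theta=V$ exactly when $V$ solves \eqref{EHJ}. Outside $I_0$ the two equations coincide. In $I_0$, where $V$ is $C^1$, it solves \eqref{EHJ} if and only if $\Psi(m/u_*)=0$. This means $a-\theta x^2\le u_*$ in $I_0$, that is, $\theta\ge\theta_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
By \eqref{Vfacts}, $0<u_*\le1/(2Ax)$ in $I_0$. Hence
\[
\sup_{x>0}\Big(\frac1{1+x^2}-\frac bx-\frac{\rho+2b}{2cx^3}\Big)\le\theta_*\le\theta_1=\sup_{x>0}\Big(\frac1{1+x^2}-\frac bx\Big)<1 .
\]
This gives both limits. Taking $x=2$ gives the criterion in (i).

For $\theta=0$, Lemma \ref{frozen}(i) gives $F_0(x,p)\le1+\ln p$. Therefore
\[
w(x)=-\frac1\rho\Big(cx^2+2+\ln\frac{2cl}\rho\Big)
\]
is a subsolution of \eqref{EHJ} in $(0,l)$. For large $c$, \eqref{Vfacts} shows that $w(l)\le V(l)$, and so $U_0\ge w$. Also, for large $c$ we have $-V'\ge2Ax\ge1$ in $I_0$. Then \eqref{HJ} gives $\rho V\le-cx^2-2Ax\,a(x)$ there, and (ii) follows.
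\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
We first check that $V$ and $U_\theta$ depend continuously on $r$, in $C([0,l])$. Let $r_k\to r$. Trajectories for $r_k$ and $r$ with the same control and initial point differ by at most
\[
\min\{1/b,\ \|r_k-r\|_\infty te^{Ct}\}.
\]
With $D=\int_0^\infty e^{-\rho t}x^2\,dt$, the proof of \cite[Lemma 3.5]{KLS} bounds the benefit of a control by $C+\ln(\rho D)/2\rho-cD$. By \eqref{Vfacts}, $D$ is thus uniformly bounded over nearly optimal controls. The Cauchy--Schwarz inequality and dominated convergence now give the continuity of $V$.

The functions $U_\theta$ associated with the $r_k$ are uniformly bounded, and uniformly Lipschitz near $0$, by Proposition \ref{bounds}. On $[1/b,l]$ they converge uniformly to $V$, by \eqref{right}. The stability of viscosity solutions and Lemma \ref{comp} give the continuity of $U_\theta$.

Let $E_N(r)$ be the supremum of $\|V^h-U_\theta\|_\infty$ over all exact solutions. By Proposition \ref{bounds}(i), for fixed $N$ exact solutions for $r_k$ converge along a subsequence to an exact solution for $r$. Thus $E_N$ is upper semicontinuous, and the sets
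\[
\mathcal G_k=\bigcup_{N\ge k}\{r:\ E_N(r)<1/k\}
\]
are open. By Baire's theorem, it remains to show that they are dense.

Given $r$ and $K\ge2$, choose $\chi\in C_c^\infty(b,1/b)$ equal to $1$ on $I_0$, and put
\[
\tilde r_N(x)=r(x)-h^K\chi(x)\cos(\pi x/h).
\]
Then $\tilde r_N\to r$ in $C^{K-1}$. So $\tilde r_N$ lies in any prescribed neighborhood of $r$ if first $K$ and then $N$ are large. The continuity statements above use only convergence in $C^1$, so they apply to $\tilde r_N$.

An exact solution for $\tilde r_N$ solves the scheme for $r$ with
\[
e_i=(-1)^ih^K\chi(x_i)p_{i-1}.
\]
By Proposition \ref{bounds}, $|e_i|\le Ch^{K-1}$, and $(-1)^ie_i\ge h^{K+1}$ in $I_0$ for small $h$. Theorem \ref{main}(ii) now yields $E_N(\tilde r_N)\to0$.
\end{proof}

\section{Exact solutions for the standard recycling rate}

We argue by contradiction. After rescaling near $x_-$, we construct a smooth approximate solution with an exponentially small residual. An exact solution that converges to $V$ has to shadow it, even slightly to the left of $x_-$. For small $\rho$, however, $V$ is much larger there.

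Let $\cW$ be the principal branch of the Lambert function, $\cW e^{\cW}=t$, which is holomorphic off $(-\infty,-1/e]$. Put $q^0=e^{-\cW}$, so that
\[
tq^0=\cW,\qquad \ln q^0+tq^0=0 .
\]
Let $\omega=e^{-5}$ and $\delta=\omega/4$.

Let $R\ge100$ be the absolute constant of Lemma \ref{coercive}. Let $D$ be the closed disc with center $R-\delta$ and radius $R$, with the coordinate $\zeta=(t-R+\delta)/R$. We use the Hardy norm $\|\sum c_k\zeta^k\|^2=\sum|c_k|^2$, which is the normalized $L^2$ norm on $\partial D$.

For $\eps>0$, let $\cP$ be the space of real polynomials of degree at most $n=\lfloor5R/\eps\rfloor$. Let $\Pi$ be the orthogonal projection onto $\cP$, that is, truncation of the Taylor series in $\zeta$. Set $Sz(t)=z(t+\eps)$. On $\cP$,
\begin{equation}\label{bern}
\|\eps\partial_t\|\le5,\qquad \|S\|=\|e^{\eps\partial_t}\|\le e^5,\qquad \sup_D|z|\le\sqrt{n+1}\,\|z\| .
\end{equation}
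In this section $C$ and the constants in $O(\eta)$ are absolute.

\begin{lemma}\label{quasi}
Let $\eta>0$ be small enough. Let $\tau,\gamma$ be holomorphic in $|t|\le3R$ and real on the real axis, with $|\tau(t)-t|+|\gamma(t)|\le\eta$. Let $0\le\beta\le\eta$. For all small $\eps$, and all $t^*\in[0,62]$ and $y^*\in[-200,200]$, there are real polynomials $\hat q,\hat y$ such that $\hat q=q^0+O(\eta)$ on $D$,
\[
\hat y(t^*)=y^*,\qquad \hat y(t+\eps)=\hat y(t)-\eps\hat q(t+\eps),
\]
and, for $-\delta\le t\le66$,
\begin{equation}\label{resid}
\big|\ln\hat q(t+\eps)+\tau(t)\hat q(t)+\gamma(t)+\beta\hat y(t)\big|\le e^{-5(t+\delta)/\eps}.
\end{equation}
\end{lemma}

\begin{proof}
For functions $z$ uniformly close to $q^0$ we take $\ln z=-\cW+\operatorname{Log}(z/q^0)$. Consider
\[
\ln f+\tau f+\gamma+\beta\Big(y^*-\int_{t^*}^tf\Big)=0
\]
in the space of bounded holomorphic functions, real on the real axis, on the disc concentric with $D$ of radius $R+\delta$. For $\tau=t$ and $\gamma=\beta=0$, a solution is $q^0$. The linearization there is multiplication by $(1+\cW)/q^0$, which has no zeros on the closed disc. The implicit function theorem gives a solution $f=q^0+O(\eta)$.

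The power series of $B(s)=s/(1-e^{-s})$ has radius of convergence $2\pi>5$. By \eqref{bern}, for $z\in\cP$,
\[
\|B(\eps\partial_t)z\|\le C\|z\|,\qquad \|B(\eps\partial_t)z-z\|\le C\eps\|z'\| .
\]
Put $\Sigma z(t)=\int_{t^*}^tB(\eps\partial_t)z$. Then $\Sigma z(t)-\Sigma z(t-\eps)=\eps z(t)$. The Cauchy--Schwarz inequality for Taylor coefficients gives $\sup_D|\int_{t^*}^tz|\le C\|z\|$, and hence $\sup_D|\Sigma z|\le C\|z\|$. Define
\[
\cN(z)=\ln Sz+\tau z+\gamma+\beta(y^*-\Sigma z).
\]
On the concentric disc of radius $R+\delta/2$, the difference $\Pi f-f$ is exponentially small in $1/\eps$. Therefore $\sup_D|\cN(\Pi f)|=O(\eps)$.

Consider the ball $\|z-\Pi f\|\le\eps^{3/4}$ in $\cP$. There \eqref{bern} gives, uniformly on $D$,
\[
z=f+O(\eps^{1/4}),\qquad Sz=f+O(\eps^{1/4}),\qquad \cN(z)=O(\eps^{1/4}).
\]
The derivative of $z\mapsto\Pi(q^0\cN(z))$ is
\[
k\mapsto\Pi\Big(\frac{q^0}{Sz}\,Sk+\tau q^0k-\beta q^0\Sigma k\Big).
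\]
It differs from $\mathcal L=\Pi(S+\cW)$ by at most $C(\eta+\eps^{1/4})$ in norm, and $\|\mathcal L^{-1}\|\le5/\omega$ by Lemma \ref{coercive}. Hence $z\mapsto z-\mathcal L^{-1}\Pi(q^0\cN(z))$ has Lipschitz constant at most $1/2$ on the ball and moves its center by $O(\eps)$. Let $\hat q$ be its fixed point, and let $\hat y=y^*-\Sigma\hat q$.

The function $q^0\cN(\hat q)$ vanishes to order $n+1$ at $\zeta=0$, and so does $\cN(\hat q)$. The latter is bounded by $1$ on $D$. For $-\delta\le t\le66$, the Schwarz lemma gives
\[
|\cN(\hat q)(t)|\le\Big(1-\frac{t+\delta}R\Big)^{n+1}\le e^{-5(t+\delta)/\eps}.\qedhere
\]
\end{proof}

When the recursion is run backwards, errors grow at the rate $\ell(t)=\ln^+(1/|\cW(t)|)$. The decay in \eqref{resid} beats this growth. Indeed,
\[
\int_0^t\ell=e^{\cW(t)}-1-t\ln\cW(t)\quad\text{for }0<t\le e,
\]
and $\ell=0$ on $[e,\infty)$. The function $\int_0^t\ell-5t$ is largest where $\cW(t)=\omega$, and its maximum is $e^\omega-1<5\delta-\omega/5$. Fix $\delta_1\in(0,\delta)$ with $\int_{-\delta_1}^0\ell+5\delta_1\le\omega/10$. Since $\int_0^\infty\ell=e-1$, we obtain
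\begin{equation}\label{margin}
\int_{-\delta_1}^{\infty}\ell-2\le-\frac\omega{10},\qquad \int_{-\delta_1}^{t^+}\ell-5(t+\delta)\le-\frac\omega{10}\quad\text{for }t\ge-\delta_1 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{exact}]
Let $\eta$ be a sufficiently small absolute constant.

\medskip\noindent{\em The choice of parameters.} Assume $\rho\le1\le c$, and set
\[
\lambda=a'(x_-)=b\,\frac{1-x_-^2}{1+x_-^2}>0,\qquad p_*=e^{-\rho V(x_-)-g(x_-)},\qquad p^*=e^{4c/b^2}.
\]
By \eqref{Vfacts}, $\rho V\ge-4c/b^2$ on $[0,2/b]$. Hence $p_*\le p^*$ and, by \eqref{HJ}, $-V'\le p^*$ in $I_0$. For small $\rho$ it follows that $\rho(V(x_-)-V(x_+))\le1$. Letting $x\uparrow x_+$ in \eqref{HJ} gives
\[
\rho V(x_+)+g(x_+)\le-\ln(2Ax_+)\le0 .
\]
Consequently,
\begin{equation}\label{pstar}
\exp\big(c(x_+^2-x_-^2)-1\big)\le p_*\le p^* .
\end{equation}

We rescale by
\begin{gather*}
x=x_-+\frac t{\lambda p_*},\qquad \eps=\lambda p_*h,\qquad \beta=\frac\rho\lambda,\\
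\tau(t)=p_*a(x),\qquad \gamma(t)=g(x)-g(x_-).
\end{gather*}
Choose $b$ and $c$ as in the statement, so that whenever \eqref{pstar} holds we have
\begin{equation}\label{choice}
\frac{3R}{\lambda p_*}\le\min\Big\{\frac{x_-}2,\ 1-x_-\Big\},\qquad p_*\,|a(x_-/2)|>e,
\end{equation}
and, for complex $|t|\le3R$,
\[
|\tau(t)-t|+|\gamma(t)|\le\frac C{\lambda^2p_*}+\frac{Cc}{\lambda p_*}\le\eta .
\]
This is possible for fixed $b$ and large $c$, since the lower bound in \eqref{pstar} is exponential in $c$. It is also possible for $c=1$ and small $b$, since then $x_-\sim\lambda\sim b$, $|a(x_-/2)|\sim b^2/4$ and $x_+\sim1/b$. As $\tau(0)=0$, we also have $\tau(t)=t(1+O(\eta))$.

The point $x''=x_--\delta_1/(\lambda p^*)$ lies in $(x_-/2,x_-)$ and does not depend on $\rho$. Starting from $x''$, use the load $|a(x(t))|/2$ until the lake reaches $x_-/2$, and then hold it there. This shows that, for small $\rho$,
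\begin{equation}\label{clean}
\rho V(x'')\ge\ln|a(x_-/2)|-cx_-^2/4-1 .
\end{equation}
Fix any $\rho$ so small that \eqref{pstar} and \eqref{clean} hold and $\beta\le\eta$.

Suppose that the theorem fails for these parameters. Then there are exact solutions with $h\to0$ and $\operatorname{dist}(x_-,h\mathbb Z)\ge h^3$ for which $\max_{x_i\le1}|V_i-V(x_i)|\to0$. Let $t_i$ be the rescaled nodes, and put $q_i=p_i/p_*$ and $y_i=\lambda(V_i-V(x_-))$. The recursion \eqref{rec} becomes
\begin{equation}\label{scaled}
\ln q_i+\tau(t_i)q_{i-1}+\gamma(t_i)+\beta y_i=0,\qquad y_{i+1}=y_i-\eps q_i .
\end{equation}

\medskip\noindent{\em The forward estimate.} Put $y(t)=\lambda(V(x)-V(x_-))$ and $q=-y'$. On $(0,66]$ we have $\tau>0$ and $\ln q+\tau q+\gamma+\beta y=0$. As long as $|y|\le200$, this gives $q\le2$. Hence $|y|\le132$ and $q=q^0+O(\eta)$ on the whole interval.

In $(60,66)$ we have $-aV'=\tau q=\cW+O(\eta)>1$. Moreover, \eqref{rec} bounds $p_i$ from above, and then from below, on compact subsets of $(x_-,1)$. Lemma \ref{avg}(ii) therefore gives, for small $h$,
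\begin{equation}\label{follow}
q_i=q^0(t_i)+O(\eta)\qquad\text{for }61\le t_i\le65 .
\end{equation}

Let $j$ be the first index with $t_j\ge61$. Apply Lemma \ref{quasi} with $t^*=t_j$ and $y^*=y_j$, and set
\[
z_i=q_i-\hat q(t_i+\eps),\qquad d_i=y_i-\hat y(t_i).
\]
By \eqref{resid}, \eqref{scaled} and the mean value theorem, for $-\delta\le t_i\le65$,
\begin{equation}\label{diff}
z_i=-\tilde q_i\big(\tau(t_i)z_{i-1}+\beta d_i+f_i\big),\qquad d_{i+1}=d_i-\eps z_i,\qquad d_j=0 .
\end{equation}
Here $\tilde q_i$ lies between $q_i$ and $\hat q(t_i+\eps)$, and $|f_i|\le e^{-5(t_i+\delta)/\eps}$.

Since $3e^3<61$, \eqref{follow} gives $\tau(t_i)\tilde q_i\ge3$ and $\tilde q_i\le1$ for $61\le t_i\le65$. In this range,
\[
|z_i|\ge3|z_{i-1}|-\eps\sum_{j\le k<i}|z_k|-e^{-2/\eps}.
\]
If $|z_{j-1}|\ge2e^{-2/\eps}$, induction gives $|z_i|\ge2|z_{i-1}|$ throughout the range. This is impossible for small $\eps$, because the $z_i$ are bounded and $2^{4/\eps}e^{-2/\eps}\to\infty$. Thus
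\begin{equation}\label{pin}
|z_{j-1}|\le2e^{-2/\eps}.
\end{equation}

\medskip\noindent{\em The backward estimate.} Let $Y_i=\max\{|z_{i-1}|,|d_i|\}$. Suppose that $i<j$, $t_i\ge-\delta_1$ and $Y_{i+1}\le\eta$. Then $\tilde q_i=q^0(t_i)+O(\eta)\le2$, and $\tau(t_i)\tilde q_i=\cW(t_i)(1+O(\eta))\ne0$. Solving \eqref{diff} for $d_i$ and $z_{i-1}$, we get
\begin{equation}\label{back}
Y_i\le(1+C\eta)\,e^{\ell(t_i)}\big(Y_{i+1}+2|f_i|\big).
\end{equation}

The function $\ell$ is monotone on each side of $0$. By the mesh condition, the nodes with $|t_k|\le\eps$ contribute only $O(\eps\ln(1/\eps))$ to its Riemann sums. Hence, uniformly in $i\le k<j$,
\[
\eps\sum_{s=i}^k\ell(t_s)\le\int_{-\delta_1}^{t_k^+}\ell+o(1).
\]
Iterating \eqref{back} over at most $62/\eps$ steps, and using \eqref{pin} and \eqref{margin}, we obtain
\[
Y_i\le\exp\Big(\frac{C\eta-\omega/10+o(1)}\eps\Big).
\]
We take $\eta$ so small that $C\eta<\omega/20$. The right-hand side then tends to zero, so the assumption $Y_{i+1}\le\eta$ propagates by downward induction. In particular, $d_i\to0$ uniformly for $-\delta_1\le t_i\le0$.

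\medskip\noindent{\em The contradiction.} Since $\hat q\le2$ on $[-\delta_1,1]$, the last estimate gives $y(-\delta_1)-y(0)\le2\delta_1\le1$ in the limit. The point $x'$ corresponding to $t=-\delta_1$ satisfies $x'\le x''$. Therefore
\[
\rho V(x'')\le\rho V(x')\le\rho V(x_-)+\beta\le-\ln p_*-cx_-^2 .
\]
Together with \eqref{clean}, this gives $p_*|a(x_-/2)|\le e$, which contradicts \eqref{choice}.
\end{proof}

\appendix
\section{}

We use the notation introduced at the beginning of Section 5.

\begin{lemma}\label{coercive}
There is $R\ge100$ such that, for all small $\eps$ and all $z\in\cP$,
\[
\re\langle Sz+\cW z,z\rangle\ge\frac\omega5\,\|z\|^2 .
\]
\end{lemma}

\begin{proof}
Write $\cW(t)=\xi+iy$. The range of the principal branch is given by $|y|<\pi$ and $\xi>-y\cot y$; see \cite{Co}. Since $|t|\le(|\xi|+\pi)e^\xi$, we have $\xi\to\infty$ as $|t|\to\infty$.

If $\xi<0$, then $\xi>-1$ and $|y|<\pi/2$, so $|\xi|(1-\cos y)\le y\sin y$. In that case
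\[
\re t=e^\xi(\xi\cos y-y\sin y)\le\xi e^\xi .
\]
As $\xi e^\xi$ increases on $(-1,0)$, it follows that $\re\cW\ge-\omega/3$ in the half-plane $\re t\ge-\delta=-\omega/4$.

Let $\Lambda=25e^{15}$. Choose $R_1$ so that $\re\cW\ge4\Lambda$ in this half-plane whenever $|t+\delta|\ge R_1$. Then choose $R\ge100$ with $\Lambda R_1^2/R^2\le\omega/6$. Since $1+\zeta=(t+\delta)/R$ and $|1+\zeta|\le2$, we obtain
\begin{equation}\label{ReW}
\re\cW\ge\Lambda|1+\zeta|^2-\omega/2\qquad\text{on }\partial D .
\end{equation}

Regard $z$ as a function of $\zeta$ and put $\kappa=\eps/R$, so that $Sz(\zeta)=z(\zeta+\kappa)$. The dilation $S_0z(\zeta)=z((1-\kappa)\zeta)$ is diagonal in the monomial basis. Its eigenvalues on $\cP$ are at least $(1-\kappa)^{5/\kappa}=\omega-o(1)$. Moreover,
\[
Sz-S_0z=(1+\zeta)Ez,\qquad Ez(\zeta)=\int_0^1\kappa z'\big((1-\kappa+s\kappa)\zeta+s\kappa\big)\,ds .
\]
The integrand is obtained from $z$ by applying $\kappa\partial_\zeta$, a shift by $s\kappa$ and a dilation. On $\cP$ these have norms at most $5$, $e^5$ and $1$. Hence
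\[
|\langle(1+\zeta)Ez,z\rangle|\le5e^5\|z\|\,\|(1+\zeta)z\|\le\frac\omega4\|z\|^2+\Lambda\|(1+\zeta)z\|^2 .
\]
Combining this with \eqref{ReW} gives $\re\langle Sz+\cW z,z\rangle\ge(\omega/4-o(1))\|z\|^2$.
\end{proof}

\end{document}
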